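# Which Coarse Grids Give Faithful Galerkin Models for the Optimal Control of Burgers Equation?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tracking problems for the steady one-dimensional Burgers equation with homogeneous Dirichlet conditions and unconstrained distributed control. Coarse models are obtained by unstabilized piecewise linear Galerkin discretization on arbitrary grids. To each grid and viscosity $\nu\in(0,1]$ we assign an explicit number $\sigma$. The error in the global optimal value is at most $C\sigma^{1/16}$, with $C$ independent of $\nu$ and of the grid. Along any sequence of grids and viscosities, this error tends to zero for all data if and only if $\sigma\to0$.

For $\nu\to0$, such a sequence of grids with at most $n$ elements exists if and only if $n\to\infty$. Among hierarchical grids, which are generated by bisection, the condition is $n/\log(1/\nu)\to\infty$. Among grids with a bounded ratio of adjacent element lengths, it is $n\sqrt\nu\to\infty$.

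## 1 Introduction

This paper concerns coarse grid models of the optimal control problem

$$
\begin{array}{ll}
\min & J(y,u)=\tfrac12\|y-z\|^2+\tfrac{\alpha}{2}\|u\|^2,\\[2pt]
\text{s.t.} & -\nu y''+yy'=r+u \ \text{ in }(0,1),\qquad y(0)=y(1)=0,
\end{array}\tag{1.1}
$$

where $0<\nu\le1$, $\alpha>0$, $r,z\in L^2(0,1)$, and $\|\cdot\|$ is the $L^2$ norm.

Wang [15, Chapter 4] solves a discretization of (1.1) with a generalized trust region SQP algorithm. Its subproblems use the nonlinear Galerkin equations on a coarse, nonuniform grid generated by bisection. No stabilization is added, and the first grids are much too coarse to resolve the viscous scale. The assumptions in [15] compare these models with the original problem near the current iterate.

A nonlinear model is attractive because it may also be accurate far from the current iterate. We therefore ask: *for which grids does the coarse model have nearly the same global optimal value as (1.1), and how few grid points suffice when $\nu$ is small?* We call a sequence of grids and viscosities *faithful* if the error in the optimal value tends to zero for all $r$ and $z$.

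The answer depends on a single number $\sigma$, defined in Section 3.1. An element of length $h_j$ damps oscillations with strength $\nu h_j/(\nu^2+h_j^2)$, which is largest when $h_j=\nu$. Roughly speaking, $\sigma$ is small if the damping per unit length is large around most nodes, or if the grid resolves the viscous scale.

In Section 3.3 we show that every bounded feasible point of either problem lies within $C\sigma^{1/16}$ of a feasible point of the other. This requires no smallness of the data, no second order condition, and no uniqueness for the discrete state equation. In Section 3.4 we show that weakly damped nodes can carry spikes, which the optimizer can use to undercut the true optimal value. Theorem 3.5.1 combines these results: a sequence is faithful if and only if $\sigma\to0$.

Section 4 determines how many elements $n$ are needed as $\nu\to0$.

| Class of grids | A faithful sequence exists if and only if |
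|---|---|
| arbitrary | $n\to\infty$ |
| hierarchical, as in [15] | $n/\log(1/\nu)\to\infty$ |
| bounded ratio of adjacent lengths | $n\sqrt\nu\to\infty$ |

The grids that attain these counts use no information about the data or the position of layers. We also find that refinement can destroy faithfulness.

## 2 Existing Work

SQP methods for (1.1) were analyzed by Volkwein [14]. The closest error estimates that we know are those of Merino [9]. He treats box constraints and obtains orders up to $h^{3/2}$ for the control. His analysis is for uniform grids, fixed $\nu$, and right hand sides of norm less than $\nu^2$. Our order is much lower, but it holds for all grids, viscosities and data, and it is accompanied by a converse. For stabilized discretizations of linear advection dominated control problems, see [5].

For linear convection–diffusion equations, it is known that the placement of nodes can stabilize the Galerkin method. Brezzi, Hauke, Marini and Sangalli [3] add a small subgrid to every element. Song, Yin and Zhang [12] add one node in the element that contains the layer. Chen and Xu [4] show that the accuracy depends on the uniformity of the grid away from the layer. The paired grids of Section 4 follow the idea of [3]. What we add is a necessary and sufficient condition on the grid, for a nonlinear problem whose layers depend on the unknown control.

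Quasilinear singular perturbation problems can be treated by monotone schemes [1]. On coarse grids the Galerkin scheme is not monotone, and centered schemes for Burgers equation can have several solutions [7]. Our threshold $h^2\ll\nu$ for uniform grids is analogous to the regime in which Perthame and Ryzhik [11] prove convergence of diffusive–dispersive traveling waves.

The proofs use several known ideas. The Galerkin flux is entropy conservative in the sense of Tadmor [13]. A single entropy inequality characterizes entropy solutions of Burgers equation [6, 10]. Lemma 3.3.1 is a quantitative stationary statement of this kind, and its test function imitates Kruzhkov's entropy flux [8]. The feedback term in (3.9) is the nudging term of data assimilation [2].

## 3 A Criterion for Faithful Models

### 3.1 Formulation of the Models and of the Criterion

Let $G$ be a grid $0=x_0<\dots<x_n=1$ with elements $e_j=[x_{j-1},x_j]$ of length $h_j$, and let $h=h(G)=\max_j h_j$. Let $V=H_0^1(0,1)$, and let $V_G\subset V$ be the space of continuous piecewise linear functions. For $X=V$ or $X=V_G$, let $S(X)$ be the set of pairs $(y,g)\in X\times L^2(0,1)$ such that

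$$
\int_0^1 \nu y'v'+yy'v\,dx=\int_0^1 gv\,dx\qquad\forall v\in X. \tag{3.1}
$$

The optimal values of (1.1) and of its model are

$$
J^*(X)=\min\{J(y,u):(y,r+u)\in S(X)\}.
$$

The point $(y,u)=(0,-r)$ is feasible. Since (3.1) implies $\nu\|y'\|^2=\int gy$, the minima exist by the direct method.

The model constraint involves only the $L^2$ projection of $u$ onto $V_G$. Hence $J^*(V_G)$ does not change if the controls are restricted to a subspace that contains $V_G$, such as the fine grid control space of [15].

The *patch* $\Omega_i$ of the node $x_i$ is the union of the elements that meet the open interval $(x_i-\nu,x_i+\nu)$. We set

$$
\omega_j=\frac{\nu h_j}{\nu^2+h_j^2},\qquad
w_i=\sum_{e_j\subset\Omega_i}\omega_j,\qquad
\ell_i=\frac{|\Omega_i|}{w_i},\qquad
\bar h_i=\frac{h_i+h_{i+1}}2,
$$

where $h_0=h_{n+1}=0$. We call $\ell_i$ the *damping length* and $\bar h_i$ the *weight* of $x_i$. The weights sum to one. Finally, we define

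$$
\delta=\min\Big\{t\ge0:\sum_{i:\ \ell_i>t}\bar h_i\le t\Big\},\qquad
\sigma=\sigma(G,\nu)=\min\{\delta,\ h/\nu\}. \tag{3.2}
$$

Since $h_j/\omega_j=\nu+h_j^2/\nu$, the number $\ell_i$ is a weighted mean of the values $\nu+h_j^2/\nu$ over the patch. If both elements at an interior node are longer than $\nu$, then $\ell_i$ lies between $h_ih_{i+1}/\nu$ and $2h_ih_{i+1}/\nu$.

**Lemma 3.1.1** *For every grid and every $\nu\in(0,1]$,*

$$
w_i\le3,\qquad \max\{\nu,h/3\}\le\delta\le\min\{1,\nu+h^2/\nu\},\qquad |\Omega_i|\le2h+2\nu\le8\delta .
$$

*Moreover, $\sum_{i:\,e\subset\Omega_i}\bar h_i/|\Omega_i|\le4$ for every element $e$.*

**Proof:** The first and last elements of a patch have $\omega_j\le1/2$. The others lie in $[x_i-\nu,x_i+\nu]$ and have $\omega_j\le h_j/\nu$. Hence $w_i\le3$ and $|\Omega_i|\le2h+2\nu$.

An end point of a longest element has $\ell_i\ge h/3$ and $\bar h_i\ge h/2$, so $\delta\ge h/3$. The other bounds on $\delta$ follow from $\nu\le\ell_i\le\nu+h^2/\nu$ and $\sum\bar h_i=1$.

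The nodes with $e\subset\Omega_i$ that lie on one side of $e$ belong to an interval of length $\nu$. The first and the last of them each contribute at most $1/2$ to the sum. The others have total weight at most $\nu$, and $|\Omega_i|\ge\nu$. Thus each side contributes at most $2$. □

### 3.2 Properties of Feasible Points

In Sections 3.2 and 3.3 we consider pairs with $\|y\|,\|g\|\le R$. The letter $C$ denotes constants that depend only on $R$. For $y\in V_G$ we write $y_i=y(x_i)$, $d_j=y_j-y_{j-1}$, and

$$
\Phi_j(y)=\frac{y_{j-1}^2+y_{j-1}y_j+y_j^2}{6}-\nu\frac{d_j}{h_j}.
$$

This is the mean value of $y^2/2-\nu y'$ on $e_j$.

**Lemma 3.2.1** *A pair $(y,g)\in X\times L^2$ belongs to $S(X)$ if and only if $g$ has a primitive $F$ such that*

$$
\frac{y^2}2-\nu y'=F\quad(X=V),\qquad\quad
\Phi_j(y)=\frac1{h_j}\int_{e_j}F\quad\forall j\quad(X=V_G). \tag{3.3}
$$

*In this case $T(x)=\int_0^x\big(gy-\nu (y')^2\big)$ satisfies*

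$$
T=Fy-y^3/6 \tag{3.4}
$$

*everywhere if $X=V$, and at all nodes if $X=V_G$. In particular, $T(0)=T(1)=0$. If $\|y\|,\|g\|\le R$, then*

$$
\|y\|_\infty+\|F\|_\infty+\|T'\|_{L^1}+\nu\|y'\|^2\le C. \tag{3.5}
$$

**Proof:** Equation (3.1) says that $y^2/2-\nu y'-\int_0^xg$ is orthogonal to $\{v':v\in X\}$. This space consists of the $L^2$ functions, respectively the piecewise constant functions, with mean zero. This proves (3.3).

Next,

$$
(Fy-y^3/6)'-T'=(F-y^2/2+\nu y')\,y' .
$$

The right hand side vanishes if $X=V$. If $X=V_G$, its integral over each element vanishes, because $y'$ is constant there. This proves (3.4).

By (3.3), $\int F=\|y\|^2/2$, so $\|F\|_\infty\le R^2/2+R$. Also $\nu\|y'\|^2=\int gy\le R^2$, so $\|T\|_\infty\le\|T'\|_{L^1}\le2R^2$. The cubic equation (3.4) now bounds $y$ at all points, respectively at all nodes. □

For an inviscid solution one expects $y^2=2F$ and $y^3=3T$. The next lemma measures the defects

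$$
q=y^2-2F,\qquad p=y^3-3T.
$$

**Lemma 3.2.2** *Let $(y,g)\in S(X)$ and $\|y\|,\|g\|\le R$. Then $\|q\|+\|p\|\le C\sqrt\nu$ if $X=V$, and $\|q\|+\|p\|\le C\sqrt\delta$ if $X=V_G$.*

**Proof:** Wherever (3.4) holds, we have $p=\frac32yq$. If $X=V$, then $q=2\nu y'$, and the assertion follows from (3.5). Let $X=V_G$.

i. We first estimate $q$ at the nodes. By the definition of $\omega_j$,

$$
D_i:=\nu\int_{\Omega_i}(y')^2=\sum_{e_j\subset\Omega_i}\omega_j\Big(d_j^2+\frac{\nu^2d_j^2}{h_j^2}\Big).
$$

Hence some $e_j\subset\Omega_i$ satisfies $d_j^2+\nu^2d_j^2/h_j^2\le D_i/w_i$. This element has an end point $x_m$ with $|x_m-x_i|<\nu$. From (3.3), (3.5) and the Cauchy–Schwarz inequality we obtain

$$
|y_m^2-2F(x_i)|\le C(D_i/w_i)^{1/2}+2R|\Omega_i|^{1/2},\qquad
|y_m-y_i|^2\le D_i\le3D_i/w_i .
$$

Therefore

$$
q(x_i)^2\le C\big(\ell_iD_i/|\Omega_i|+\delta\big).
$$

We use this bound at the nodes with $\ell_i\le\delta$. The other nodes have total weight at most $\delta$, and $q$ is bounded. Lemma 3.1.1 gives $\sum_i\bar h_iD_i/|\Omega_i|\le4\nu\|y'\|^2\le C$. Consequently,

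$$
\sum_i\bar h_i\,q(x_i)^2\le C\delta. \tag{3.6}
$$

ii. Now fix an element $e_j$, and set $\rho_j=|q(x_{j-1})|+|q(x_j)|$ and $\tau_j=\int_{e_j}|T'|$. Since $y^3$ is monotone on $e_j$, we have $|p|\le C\rho_j+3\tau_j$ there.

If $y$ does not change sign on $e_j$, then $y^2$ is monotone as well, and $|q|\le\rho_j+2R\sqrt h$. If $y$ changes sign, then $a=\max_{e_j}|y|$ satisfies

$$
a^3\le|y_j^3-y_{j-1}^3|\le\tfrac32a\rho_j+3\tau_j .
$$

In this case $a^2\le3\rho_j+(6\tau_j)^{2/3}$ and $|q|\le\rho_j+a^2+2R\sqrt h$.

Since $\tau_j\le C$, both cases give $q^2+p^2\le C(\rho_j^2+\tau_j+h)$ on $e_j$. We integrate, sum over $j$, and apply (3.6), $\sum\tau_j\le C$ and $h\le3\delta$. □

### 3.3 An Error Bound Independent of the Viscosity

We compare states whose right hand sides differ by a feedback term.

**Lemma 3.3.1** *Let one of the pairs $(y,g)$, $(\tilde y,\tilde g)$ belong to $S(V)$ and the other to $S(V_G)$. If all four functions have norm at most $R$ and $g+y=\tilde g+\tilde y$, then $\|y-\tilde y\|\le C\delta^{1/16}$.*

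**Proof:** Set $\eta=\sqrt\delta\le1$, $\zeta=y-\tilde y$ and $W=F-\tilde F$, so that $W'=-\zeta$. Since $\nu\le\delta$, the defects $q,p,\tilde q,\tilde p$ have norm at most $C\eta$.

i. The negative part of $F$ satisfies $F_-\le|q|/2$. Hence

$$
\|F_-\|_\infty^2\le\|F_-\|^2+2\|F_-\|\,\|g\|\le C\eta,
$$

and the same holds for $\tilde F$. We can thus choose $\gamma=C_0\eta^{1/2}$, with $C_0\ge1$ depending only on $R$, such that $F,\tilde F\ge-\gamma/2$. On the set $A=\{W>\gamma\}$ we then have $2F>\gamma$ and $W-\gamma\le F$.

Let $s=3T\max\{2F,\gamma\}^{-3/2}$. This function serves as an approximation of the sign of $y$. The product $s\,(W-\gamma)_+$ is absolutely continuous and vanishes at $0$ and $1$. Therefore

$$
\int_As\zeta=\int_As'(W-\gamma). \tag{3.7}
$$

Set $b=2Fy-3T=p-yq$, so that $\|b\|\le C\eta$. Using $T'\le gy$ and $F'=g$, we find on $A$ that

$$
s'\le3gb\,(2F)^{-5/2},\qquad s=y\,(2F)^{-1/2}-b\,(2F)^{-3/2}.
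$$

Inserting these relations into (3.7) gives

$$
\int_A y\zeta\,(2F)^{-1/2}\le C\eta\gamma^{-3/2}.
$$

On $A$ we also have $2y\zeta=\zeta^2+2W+q-\tilde q\ge\zeta^2+q-\tilde q$ and $\gamma<2F\le C$. It follows that

$$
\int_A\zeta^2\le C\eta(\gamma^{-3/2}+\gamma^{-1/2})\le C\eta^{1/4}.
$$

Exchanging the two pairs gives the same bound on $\{W<-\gamma\}$. If $W_\gamma$ denotes the truncation of $W$ to $[-\gamma,\gamma]$, we have shown that

$$
\|\zeta+W_\gamma'\|\le C\eta^{1/8}. \tag{3.8}
$$

ii. Let $\Pi$ be the $L^2$ projection onto the functions that are constant on each of $m$ equal subintervals of $(0,1)$. By (3.8),

$$
\|\Pi\zeta\|\le C\eta^{1/8}+2\gamma m.
$$

Let $\theta$ be the real cube root of $3T$. The inequality $|\xi_1-\xi_2|^3\le4|\xi_1^3-\xi_2^3|$ yields

$$
\|y-\theta\|_{L^3}^3\le4\|p\|_{L^1}\le C\eta,\qquad
\|\theta-\Pi\theta\|_{L^3}^3\le\frac{12}{m}\|T'\|_{L^1}.
$$

Thus $\|y-\Pi y\|\le C(\eta^{1/3}+m^{-1/3})$, and likewise for $\tilde y$. Altogether,

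$$
\|\zeta\|\le C\big(\eta^{1/8}+\eta^{1/2}m+m^{-1/3}\big).
$$

The choice $m=\lceil\eta^{-3/8}\rceil$ gives $\|\zeta\|\le C\eta^{1/8}$. □

**Theorem 3.3.2** *Let $\nu\in(0,1]$, let $G$ be any grid, and let $\{X,\tilde X\}=\{V,V_G\}$. For every $(y,g)\in S(X)$ with $\|y\|,\|g\|\le R$ there is $(\tilde y,\tilde g)\in S(\tilde X)$ such that*

$$
\|y-\tilde y\|+\|g-\tilde g\|\le C\sigma^{1/16},
$$

*where $C$ depends only on $R$. Moreover,*

$$
|J^*(V_G)-J^*(V)|\le C'\sigma^{1/16},
$$

*where $C'$ depends only on $\alpha$, $\|r\|$ and $\|z\|$.*

**Proof:** Case 1: $\sigma=\delta$. Let $\tilde y\in\tilde X$ solve

$$
\int_0^1\nu\tilde y'v'+\tilde y\tilde y'v+(\tilde y-y)v\,dx=\int_0^1gv\,dx\qquad\forall v\in\tilde X. \tag{3.9}
$$

The choice $v=\tilde y$ gives the a priori bound $\nu\|\tilde y'\|^2+\|\tilde y\|^2\le2R\|\tilde y\|$. The convection term is compact and does not enter this bound, so a solution exists by the Leray–Schauder theorem. Set $\tilde g=g+y-\tilde y$. Then $(\tilde y,\tilde g)\in S(\tilde X)$, and Lemma 3.3.1 applies with $4R$ in place of $R$.

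Case 2: $\sigma=h/\nu<\delta$. Then $h<\nu$, and Lemma 3.1.1 gives $\sigma\le2\nu$. Let $Y\in V$ solve $-\nu Y''=g-yy'$, and let $Y_G\in V_G$ be its nodal interpolant. Since $\int(Y-Y_G)'v'=0$ for $v\in V_G$, we have $y=Y$ if $X=V$ and $y=Y_G$ if $X=V_G$. Let $\tilde y$ be the other of these two functions, and set $\tilde g=g-yy'+\tilde y\tilde y'$. Then $(\tilde y,\tilde g)\in S(\tilde X)$.

By (3.5), $\|Y''\|\le C\nu^{-3/2}$. Hence

$$
\|(\tilde y-y)'\|\le Ch\nu^{-3/2}\le C\sigma^{1/2},\qquad
\|\tilde y-y\|_\infty\le C(h\sigma)^{1/2}\le C(\nu\sigma)^{1/2}.
$$

Since $\tilde g-g=\tilde y(\tilde y-y)'+(\tilde y-y)y'$, we also obtain $\|\tilde g-g\|\le C\sigma^{1/2}$. This proves the first assertion.

The minimizers of both problems satisfy $J(y,u)\le J(0,-r)$. They are therefore bounded in terms of $\alpha$, $\|r\|$ and $\|z\|$. We apply the first assertion to each of them and use that $J$ is Lipschitz continuous on bounded sets. □

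### 3.4 Spurious Solutions on Weakly Damped Grids

The inviscid flux $(a^2+ab+b^2)/6$ has the same value at $(a,b)=(1,-2)$ as at $(1,1)$. A spike of height $-2$ can therefore be inserted into the constant state $1$. The following lemma shows that viscosity changes the flux of such a spike only by $O(w_i)$, however many nodes the patch contains.

**Lemma 3.4.1** *Let $\nu\le x_i\le1-\nu$ and $w_i\le1/24$. There is a continuous function $y$ on $\Omega_i$, linear on each element, that equals $1$ at both end points, takes values in $[-5/2,-3/2]$ at all other nodes, and satisfies $\Phi_j(y)=1/2$ on all elements but one. The exceptional element $e_*$ satisfies*

$$
|e_*|\ge|\Omega_i|/4,\qquad|\Phi_*(y)-1/2|\le7w_i .
$$

**Proof:** Write $\Omega_i=[x_{l-1},x_{m+1}]$ with $l\le i\le m$. The inner elements $e_{l+1},\dots,e_m$ are shorter than $\nu$, so they satisfy $h_j/\nu\le2\omega_j$. If $h_l\le\nu$, this inequality would hold for all elements of $[x_{l-1},x_i]\supset[x_i-\nu,x_i]$, which would give $w_i\ge1/2$. Hence $h_l>\nu$ and $\nu/h_l\le2\omega_l$. The same holds for $e_{m+1}$. Let $e_*$ be the longer of these two outer elements. Then $|\Omega_i|\le2|e_*|+2\nu\le4|e_*|$.

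With $y_{l-1}=y_{m+1}=1$ we have

$$
\Phi_l-\tfrac12=(y_l-1)\Big(\frac{y_l+2}6-\frac\nu{h_l}\Big),\qquad
\Phi_{m+1}-\tfrac12=(y_m-1)\Big(\frac{y_m+2}6+\frac\nu{h_{m+1}}\Big). \tag{3.10}
$$

On the outer element $e_j\ne e_*$, we choose the inner value so that the second factor in (3.10) vanishes. This value is within $12\omega_j$ of $-2$.

We now proceed across the inner elements toward $e_*$. Suppose that one end value of an inner element $e_j$ is given in $[-5/2,-3/2]$. The choice $d_j=0$ gives $\Phi_j\ge9/8$. The choice $d_j=4h_j/\nu\le8\omega_j\le1/3$ keeps both end values in $[-3,-1]$ and gives $\Phi_j\le9/2-4=1/2$. Hence some $d_j\in(0,8\omega_j]$ gives $\Phi_j=1/2$.

By induction, all inner nodal values are within $12(w_i-\omega_*)\le1/2$ of $-2$. Finally, (3.10) yields

$$
|\Phi_*-\tfrac12|\le\tfrac72\big(2(w_i-\omega_*)+2\omega_*\big)=7w_i .\qquad\square
$$

**Theorem 3.4.2** *Let $\alpha>0$ and $0<t<1/4$. There is $\epsilon_0>0$ with the following property. For every closed interval $I\subset[t,1-t]$ of length $\epsilon\in(0,\epsilon_0]$ there are bounded functions $r,z$ and a number $c>0$ such that*

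$$
J^*(V_G)\le J^*(V)-c
$$

*whenever $\nu\le c$, $h\le c$, and*

$$
\sum_{i:\ x_i\in I,\ \ell_i>t}\bar h_i\ge t\epsilon. \tag{3.11}
$$

**Proof:** Fix $\bar y\in C^\infty[0,1]$ with $\bar y(0)=\bar y(1)=0$ and $\bar y=1$ on $[t/2,1-t/2]$. We set

$$
r=\bar y\bar y',\qquad z=\bar y-\Lambda\mathbf 1_I,\qquad\Lambda=8+1176\,\alpha/t^2 .
$$

Then $J=E+\Lambda^2\epsilon/2$, where

$$
E(y,u)=\tfrac12\|y-\bar y\|^2+\tfrac\alpha2\|u\|^2+\Lambda\int_I(y-1).
$$

In this proof $C$ depends only on $\alpha$, $t$ and $\bar y$.

i. We first bound $E$ from below for the exact problem. Let $(y,r+u)\in S(V)$ with $E(y,u)\le0$. The Cauchy–Schwarz inequality gives $\|y-\bar y\|+\|u\|\le C\sqrt\epsilon$. In particular, Lemmas 3.2.1 and 3.2.2 apply with $R\le C$.

Let $x\in I$ and $x'\in I'=[1-t,1-t/2]$. Since $r=0$ between these points,

$$
T(x')-T(x)\le\int_x^{x'}uy\le C\sqrt\epsilon .
$$

The mean value of $3T=y^3-p$ over $I'$ is at least $1-C(\sqrt\epsilon+\sqrt\nu)$. Averaging over $x'$, we obtain

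$$
1-y^3\le C(\sqrt\epsilon+\sqrt\nu)+|p|\qquad\text{on }I.
$$

Since $(1-y)_+\le\frac43(1-y^3)_+$, integration over $I$ shows that

$$
E(y,u)\ge-C(\epsilon^{3/2}+\sqrt\nu). \tag{3.12}
$$

This bound is trivial if $E(y,u)>0$, so it holds at all feasible points of (1.1).

ii. We now construct a better feasible point of the model. Assume that $\nu,h\le c\le t\epsilon/96$. The patches of the nodes in (3.11) cover a set of measure at least $t\epsilon$. By Vitali's covering lemma, a pairwise disjoint subfamily has total length at least $t\epsilon/3$. At most two of its members are not contained in $I$, and each has length at most $4c$. We discard these. The remaining patches have total length $L\ge t\epsilon/4$, and each satisfies $w_i\le|\Omega_i|/t\le1/24$.

Let $y\in V_G$ be given by Lemma 3.4.1 on these patches and by nodal interpolation of $\bar y$ elsewhere. Then

$$
\tfrac12\|y-\bar y\|^2\le Ch^4+7L,\qquad\int_I(y-1)\le-L. \tag{3.13}
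$$

To find a control, let $F_0=\bar y^2/2-\nu\bar y'$ and $\phi_j=\Phi_j(y)-h_j^{-1}\int_{e_j}F_0$. On $e_j$ we define

$$
F=F_0+6\phi_j\,\xi(1-\xi),\qquad\xi=(x-x_{j-1})/h_j .
$$

Then $F\in H^1$ satisfies (3.3). Hence $y$ is feasible with the control $u=F'-r=-\nu\bar y''+(F-F_0)'$, and

$$
\int_{e_j}|(F-F_0)'|^2=12\phi_j^2/h_j.
$$

Outside the selected patches, $|\phi_j|\le Ch_j^2$. On a selected patch $\bar y''=0$, and only $e_*$ contributes. Its contribution is at most

$$
12\,(7w_i)^2\cdot4/|\Omega_i|\le2352\,|\Omega_i|/t^2.
$$

Thus $\|u\|^2\le C(\nu^2+h^2)+2352L/t^2$. With (3.13) and the choice of $\Lambda$, we conclude that

$$
E(y,u)\le C(\nu^2+h^2)-L\le C(\nu^2+h^2)-t\epsilon/4. \tag{3.14}
$$

iii. Choose $\epsilon_0$ so that $C\sqrt{\epsilon_0}\le t/8$ for the constant in (3.12). Then (3.12) and (3.14) give

$$
J^*(V_G)-J^*(V)\le-t\epsilon/8+C(\sqrt\nu+h^2).
$$

The right hand side is at most $-c$ if $c$ is small enough. □

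### 3.5 Characterization of Faithful Sequences

**Theorem 3.5.1** *Fix $\alpha>0$. Let $\nu_k\in(0,1]$, let $G_k$ be arbitrary grids, and let $J_k^*$ denote the optimal values for the viscosity $\nu_k$. Then*

$$
J_k^*(V_{G_k})-J_k^*(V)\to0\qquad\text{for all }r,z\in L^2(0,1)
$$

*if and only if $\sigma(G_k,\nu_k)\to0$.*

**Proof:** The condition is sufficient by Theorem 3.3.2. Suppose that it fails. Passing to a subsequence, we may assume that $\sigma(G_k,\nu_k)\ge\sigma_0>0$, $\nu_k\to\nu_*$ and $h(G_k)\to h_*$.

Case 1: $h_*>0$. Along a further subsequence, some fixed interval is contained in one element of each $G_k$. Let $z=x(1-x)$ and $r=-\nu_*z''+zz'$. The feasible points $(z,(\nu_*-\nu_k)z'')$ show that $J_k^*(V)\to0$. The functions in $V_{G_k}$ are affine on the fixed interval, so $J_k^*(V_{G_k})$ stays away from zero.

Case 2: $h_*=0$. Then $\nu_k\le h(G_k)/\sigma_0\to0$. Set $t=\sigma_0/5$. Since $\delta>4t$, the nodes with $\ell_i>t$ have total weight greater than $4t$. For large $k$, the nodes outside $[t,1-t]$ have total weight at most $3t$.

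Divide $[t,1-t]$ into intervals of equal length $\epsilon\le\epsilon_0$. There are at most $1/\epsilon$ of them, so one of them satisfies (3.11) for infinitely many $k$. For the data of Theorem 3.4.2, the error does not tend to zero. □

## 4 Hierarchical and Other Grids

### 4.1 The Number of Elements

A grid is *hierarchical* if it is obtained from $[0,1]$ by repeatedly bisecting elements. For $\kappa\ge1$, it is *$\kappa$-graded* if the lengths of adjacent elements differ by a factor of at most $\kappa$.

**Lemma 4.1.1** *Let $\lambda\ge\nu$. If every element that contains $x_i$ has length at least $\lambda$, then $\ell_i\ge\lambda^2/\nu$. If such nodes have total weight at least $\mu>0$, then $\sigma\ge\min\{\mu,\lambda^2/\nu\}$.*

**Proof:** The patch consists only of the elements that contain $x_i$, and $\ell_i$ is a mean of their values $\nu+h_j^2/\nu$. The second assertion follows from (3.2) and $h/\nu\ge1$. □

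**Theorem 4.1.2** *Let $\nu_k\to0$, $n_k\in\mathbb N$ and $\kappa\ge1$. A faithful sequence of grids $G_k$ with at most $n_k$ elements exists*

*i. among all grids if and only if $n_k\to\infty$;*

*ii. among hierarchical grids if and only if $n_k/\log(1/\nu_k)\to\infty$;*

*iii. among $\kappa$-graded grids if and only if $n_k\sqrt{\nu_k}\to\infty$.*

**Proof:** By Theorem 3.5.1, we must decide when $\sigma\to0$ can be achieved. We omit the index $k$.

i. Lemma 3.1.1 gives $1/n\le h\le3\sigma$, so the condition is necessary.

For the converse, fix $m\in\mathbb N$ and let $\nu\le1/(2m)$. Consider the *paired grid* with the nodes $l/m$ and $l/m+\nu$ for $0\le l<m$, and the node $1$. It has $2m$ elements. Every node except the last belongs to an element of length $\nu$, and so has $w_i\ge1/2$ and $|\Omega_i|\le1/m$. The last node has weight at most $1/(2m)$. Hence $\sigma\le2/m$. We let $m\to\infty$ sufficiently slowly.

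ii. Suppose that $\sigma\to0$, and fix $m$. Since $h\to0$, each dyadic interval of length $2^{-m}$ is eventually a union of elements. Eventually each of them also contains an element shorter than $\sqrt\nu$, for otherwise Lemma 4.1.1 gives $\sigma\ge2^{-m}-h$. Producing this element takes at least $\frac12\log_2(1/\nu)-m$ bisections inside the interval. Thus

$$
n\ge2^m\big(\tfrac12\log_2(1/\nu)-m\big).
$$

Since $m$ is arbitrary, the condition is necessary.

For the converse, fix $\epsilon\in(0,1)$. By Vitali's covering theorem, there are finitely many pairwise disjoint closed dyadic intervals in $(0,1)$, each of length at most $\epsilon$, with total length at least $1-\epsilon$. Let $G^0$ be a hierarchical grid that has these intervals among its elements. Then $h(G^0)\le\epsilon$, and no two selected elements are adjacent.

Let $\nu$ be at most half the smallest element length of $G^0$. At each end point of each selected element, repeatedly bisect the element on the other side until its length lies in $(\nu/2,\nu]$. The selected elements remain unchanged. The resulting grid has at most $N(\epsilon)\log(2/\nu)$ elements, where $N(\epsilon)$ does not depend on $\nu$.

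The end points of the selected elements have total weight at least $1-\epsilon$. Each of them has $w_i\ge2/5$ and $|\Omega_i|\le4\epsilon$. Hence $\sigma\le10\epsilon$. We let $\epsilon\to0$ sufficiently slowly.

iii. The uniform grid has $\sigma\le\nu+1/(n^2\nu)$, so the condition is sufficient.

Suppose that $n\le N/\sqrt\nu$ along a subsequence. The elements of length at least $\sqrt\nu/(2N)$ then have total length at least $1/2$. For small $\nu$, Lemma 4.1.1 applies to their end points with $\lambda=\sqrt\nu/(2N\kappa)$. It gives $\sigma\ge\min\{1/2,(2N\kappa)^{-2}\}$. □

In particular, for $\nu\to0$, uniform grids are faithful exactly when $h^2/\nu\to0$. The mesh Péclet number $h/\nu$ may tend to infinity.

### 4.2 Adaptation and Refinement

The grids in [15] are adapted to the data. The next result shows that for some data no adaptation avoids the orders $\log(1/\nu)$ and $\nu^{-1/2}$, as long as the grid has small maximal element length.

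**Corollary 4.2.1** *For every $\alpha>0$ there are bounded functions $r,z$ and a number $c>0$ with the following property. Let $\nu\le c$ and $h\le c$. If $G$ is hierarchical with $n\le\frac12\log_2(1/\nu)$, or $\kappa$-graded with $n\le c/(\kappa\sqrt\nu)$, then $J^*(V_G)\le J^*(V)-c$.*

**Proof:** Apply Theorem 3.4.2 with $t=1/5$ and any admissible interval $I$, and decrease $c$ so that $c\le\epsilon/4$.

In the hierarchical case, all elements have length at least $2^{-n}\ge\sqrt\nu$. In the graded case, the elements shorter than $\kappa\sqrt\nu$ have total length at most $c$, and the neighbors of all other elements have length at least $\sqrt\nu$. In both cases, Lemma 4.1.1 shows that the nodes in $I$ with $\ell_i\ge1$ have total weight at least $\epsilon-3c\ge t\epsilon$. This is (3.11). □

**Remark 4.2.2** *Refinement does not preserve faithfulness. Take paired grids with $m\to\infty$ and $m^2\nu\to0$. They are faithful. Now bisect each long element once. The new nodes have total weight tending to $1/2$, and their damping lengths tend to infinity. By Lemma 4.1.1 and Theorem 3.5.1, the refined sequence is not faithful. Nesting the grids, as is done in [15], therefore does not by itself make the models more accurate.*

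## 5 Summary and Future Work

We have characterized the grids on which the piecewise linear Galerkin model of (1.1) reproduces the global optimal value for all data. The criterion is that the number $\sigma$ in (3.2) tends to zero. As $\nu\to0$, the critical number of elements is of order $\nu^{-1/2}$ for graded grids, of order $\log(1/\nu)$ for hierarchical grids, and independent of $\nu$ for general grids.

We do not claim that the exponent $1/16$ is sharp. Theorem 3.3.2 corrects the control as well as the state, so it does not compare the exact and discrete states that belong to the same control. It also does not exclude spurious local minimizers on faithful grids.

Control constraints would require a replacement for the feedback in (3.9). Since the damping lengths depend only on the grid and on $\nu$, they could also be used as a marking criterion in the model construction of [15]. Whether this reduces the number of rejected trust region steps remains to be tested.
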